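\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, total={6.2in, 9.2in}]{geometry}
\usepackage[comma,authoryear]{natbib}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\def\dP{\mathbb{P}}
\def\dE{\mathbb{E}}
\def\dR{\mathbb{R}}
\def\bQ{\mathbf{Q}}
\def\bR{\mathbf{R}}
\def\cO{\mathcal{O}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\cD{\mathcal{D}}
\def\cS{\mathcal{S}}
\def\KL{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Missed change-points for GOU processes]{The probability of missing a change-point in generalized Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

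\begin{abstract}
We find the best exponential rate at which a monitoring rule with controlled false alarms can miss a fixed change in the drift of a generalized Ornstein-Uhlenbeck process. The process has a $C^1$ periodic basis and a non-random initial value, and is observed at high frequency. We also find the exact rates of the two detectors of Lyu, Nasri and R\'emillard. When the time from the start of monitoring to the change tends to infinity, their estimator-based detector is optimal for all changes if and only if the span of the basis is invariant under time shifts. For the cosine basis, it can achieve an arbitrarily small fraction of the best rate. Without shift invariance, the rate of their residual detector, which we compute for positive boundary exponents, stays bounded however large the change is. An additional alarm, asymptotically inactive under the null hypothesis, makes the estimator-based detector optimal for every $C^1$ basis.
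\end{abstract}

\maketitle

\section{Introduction}

A monitoring rule compares incoming data with a historical sample and stops when the two disagree. In the approach of \cite{CSW} and \cite{HHKS}, it is calibrated so that the probability of ever raising a false alarm tends to a given level. \cite{LNR} developed this approach for the generalized Ornstein-Uhlenbeck (GOU) process
\begin{equation}\label{sde}
dX_t=\{\mu^\top\varphi(t)-aX_t\}\,dt+\sigma\,dB_t ,
\end{equation}
where $\varphi$ is a vector of periodic functions; see \cite{DFK} for estimation and \cite{DFKK} for retrospective tests in this model. They proposed a detector $\hat Q$ built from residuals and a detector $\hat\Gamma$ built from estimators. As the length $T$ of the historical period grows, the probability of missing a fixed change tends to zero for $\hat\Gamma$, and also for $\hat Q$ if the long-run mean changes (their Theorems 4.4 and 4.2). They give no rate, and their simulations suggest that $\hat\Gamma$ is the better detector.

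We determine how far these two theorems can be improved, assuming that $\varphi$ is $C^1$ and that $X_0$ is not random. Suppose that the parameter changes from $\theta_0$ to $\theta_*$ near time $(1+t_*)T$. Every rule $\tau$ whose false-alarm probability stays away from one at each parameter satisfies
\begin{equation}\label{intro}
\dP_{H_1}(\tau=\infty)\ge \exp\{-(1+t_*)\,T\,\KL(\theta_*,\theta_0)+o(T)\},
\end{equation}
where $\KL$ is the Kullback-Leibler divergence per unit time. Whether $\hat\Gamma$ reaches this bound depends on a property of the basis that plays no role in the Gaussian limit theory. Let the time from $T$ to the change tend to infinity. Then $\hat\Gamma$ attains \eqref{intro} for all changes if the span of $\varphi$ is invariant under time shifts, and for almost no change otherwise. For the cosine basis used in the simulations of \cite{LNR}, its exponent can be an arbitrarily small fraction of the optimal one.

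The same property governs $\hat Q$. Without shift invariance, its exponent is at most a finite constant that does not depend on $\theta_*$. We also construct a rule that attains \eqref{intro} for every basis and every change, and we obtain the corresponding exponents for finite monitoring horizons.

Comparing tests of fixed level by their type-II error exponents goes back to \cite{HL}; see \cite{Rublik} for several independent samples. The bound \eqref{intro} is an instance of Stein's change-of-measure argument \citep{Chernoff}. It is also known that maximum likelihood can lose large-deviation efficiency in curved exponential families \citep{Efron,Fu,KK}, and this is the mechanism behind the loss of $\hat\Gamma$. The closest results for the Ornstein-Uhlenbeck process are the large deviation principles of \cite{FP} and \cite{BR}, which concern the estimator at one fixed time, without a periodic term. \cite{HZT} study error exponents for locating a change off-line in independent data with training sequences. These results do not give the probability of a miss, for which the estimator has to stay in a tube of width of order $T^{-1/2}$ during the whole monitoring period. To our knowledge, the exponents of the two detectors and the role of shift invariance are new.

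Section \ref{sec:model} introduces the model and the detectors. The results are stated in Section \ref{sec:main} and evaluated for the cosine basis in Section \ref{sec:ex}. Auxiliary results and proofs are collected in the two appendices.

\section{Model and parameter estimation}\label{sec:model}

Periodic means $1$-periodic. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|_2$ for the inner product and norm of $L^2[0,1]$, and $\bar m=\ip{1}{m}$. The space $H^1$ consists of the absolutely continuous periodic functions with derivative in $L^2[0,1]$. For vectors and matrices, $\|\cdot\|$ is any fixed norm. The parameter is $\theta=(\mu^\top,a)^\top\in\cO=\dR^p\times(0,\infty)$, the constant $\sigma>0$ is known, and $\dP_\theta$ is the law of the solution of \eqref{sde}.

\begin{assumption}\label{hyp:1}
The initial value $X_0$ is a fixed real number. The functions $\varphi_1\equiv1,\varphi_2,\dots,\varphi_p$ are periodic, continuously differentiable and orthonormal in $L^2[0,1]$.
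\end{assumption}

Let $\cV$ be the span of these functions and $\Pi$ the orthogonal projection on $\cV$. We call $\cV$ \emph{shift invariant} if $g(\cdot+t)\in\cV$ for all $g\in\cV$ and all $t$.

\begin{remark}\label{rem:shift}
A shift invariant $\cV$ is closed under differentiation, because it has finite dimension. If $\cV$ is closed under differentiation, then $d/dt$ is an antisymmetric operator on $\cV$, and diagonalizing it shows that $\cV$ is spanned by $1$ and by complete pairs $\cos 2\pi kt$, $\sin 2\pi kt$. Such a space is shift invariant, so the three properties are equivalent.
\end{remark}

The process is observed at the times $t_i=i\Delta$, where $\Delta=T/N$. With $z_t=(\varphi(t)^\top,-X_t)^\top$, the least squares estimator based on $n$ increments is $\hat\theta_n=(\hat\mu_n^\top,\hat a_n)^\top=(\bQ^\Delta_n)^{-1}\bR^\Delta_n$, where
\[
\bQ^\Delta_n=\Delta\sum_{i=1}^n z_{t_{i-1}}z_{t_{i-1}}^\top,\qquad
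\bR^\Delta_n=\sum_{i=1}^n z_{t_{i-1}}(X_{t_i}-X_{t_{i-1}}).
\]

\subsection{Sequential change-point detection}

Under the alternative $H_1$, the parameter equals $\theta_0=(\mu^\top,a)^\top$ up to the time $\nu=t_{N+K_*}$, and $\theta_*=(\mu_*^\top,a_*)^\top$ afterwards. Here $\theta_0\ne\theta_*$ are fixed points of $\cO$.

\begin{assumption}\label{hyp:2}
We have $N=\lfloor T^\delta\rfloor$ for some $\delta>2$, so that $T\Delta\to0$ as $T\to\infty$. The integer $K_*\ge0$ satisfies $K_*/N\to t_*\in[0,\infty)$.
\end{assumption}

The detectors of \cite{LNR} are
\[
\hat Q(N,K)=\Delta^{-1/2}\sum_{i=N+1}^{N+K}\bigl(X_{t_i}-X_{t_{i-1}}-\Delta z_{t_{i-1}}^\top\hat\theta_N\bigr),\qquad
\hat\Gamma(N,K)=(\bQ^\Delta_N)^{1/2}(\hat\theta_{N+K}-\hat\theta_N).
\]
Fix $c>0$ and $0\le\gamma<1/2$, and set $\ell_\gamma(x)=\{x/(1+x)\}^\gamma$ and $\psi(x)=(1+x)\ell_\gamma(x)$. The stopping rules are
\[
\tau_{\hat Q}=\inf\{K\ge1:|\hat Q(N,K)|\ge cN^{1/2}\psi(K/N)\},\qquad
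\tau_{\hat\Gamma}=\inf\{K\ge1:\|\hat\Gamma(N,K)\|\ge c\,\ell_\gamma(K/N)\}.
\]
Our results hold for every $c$, so the factor $\sigma$ in the boundary has been absorbed in $c$.

A general \emph{rule} is a stopping time $\tau$, depending on $T$, such that $\{\tau\le K\}$ is determined by the path up to time $t_{N+K}$. It is \emph{proper} if $\limsup_{T\to\infty}\dP_\theta(\tau<\infty)<1$ for every $\theta\in\cO$. Any rule of asymptotic level $\alpha<1$ is proper. For a horizon $r\in(t_*,\infty]$, set
\[
\overline e(\tau,r)=\limsup_{T\to\infty}\Bigl\{-\frac1T\log\dP_{H_1}(\tau>Nr)\Bigr\},
\]
where $\{\tau>\infty\}$ is read as $\{\tau=\infty\}$. When the limit exists, we denote it by $e(\tau,r)$ and call it the \emph{exponent} of $\tau$. As in the usual definition of consistency, an alarm before the change is not counted as a miss. Throughout, $w_0=1+t_*$ and $w_1=r-t_*$, with the conventions $\infty\cdot0=0$, $1/\infty=0$ and $\inf\emptyset=\infty$.

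\subsection{The estimator on an atypical sample}

A long stretch of data will be summarized by its periodic mean $m$ and its average square $s$. Accordingly, a \emph{state} is a pair $\omega=(m,s)\in L^2[0,1]\times\dR$ with $V=s-\|m\|_2^2\ge0$. It is \emph{regular} if $m\in H^1$ and $V>0$. Set
\[
G(\omega)=\begin{bmatrix}I_p&-\ip{\varphi}{m}\\-\ip{\varphi}{m}^\top&s\end{bmatrix},\qquad
\rho(\omega)=\begin{bmatrix}-\ip{\varphi'}{m}\\ \sigma^2/2\end{bmatrix},\qquad
q(m)=\sum_{j=1}^p\ip{\varphi_j}{m}\ip{\varphi_j'}{m}.
\]
For a regular state, $G(\omega)$ is positive definite, and $\Theta(\omega)=G(\omega)^{-1}\rho(\omega)$ plays the role of the estimator. If $\vartheta=\Theta(\omega)$, elimination gives
\begin{equation}\label{ahat}
\vartheta_{p+1}=\frac{\sigma^2/2-q(m)}{s-\|\Pi m\|_2^2},\qquad \vartheta_1=\vartheta_{p+1}\,\bar m .
\end{equation}
The cost per unit time of a regular state under $\dP_\theta$ is
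\[
J_\theta(\omega)=\frac{\|m'+am-\mu^\top\varphi\|_2^2}{2\sigma^2}+\frac{(\sigma^2-2aV)^2}{8\sigma^2V},
\]
and we set $J_\theta=\infty$ on the other states. It vanishes only at $\omega_\theta=(h_\theta,\|h_\theta\|_2^2+\sigma^2/(2a))$, where $h_\theta=\int_0^\infty e^{-at}\mu^\top\varphi(\cdot-t)\,dt$ is the periodic solution of $h'=\mu^\top\varphi-ah$. Taking inner products of this equation with $\varphi$ and with $h_\theta$ shows that $\Theta(\omega_\theta)=\theta$. Finally, for $\vartheta,\theta\in\cO$, let
\[
\Sigma(\vartheta)=G(\omega_\vartheta),\qquad
\KL(\vartheta,\theta)=\frac{(\vartheta-\theta)^\top\Sigma(\vartheta)(\vartheta-\theta)}{2\sigma^2}.
\]
By Lemma \ref{lem:J} below, $\KL(\vartheta,\theta)=J_\theta(\omega_\vartheta)$.

\section{Asymptotic behaviour of the probability of a miss}\label{sec:main}

\subsection{A bound for all rules}

A proper rule can be silenced by data that imitate one and the same parameter $\vartheta$ before and after the change. This leads to
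\[
E^*(r)=\inf_{\vartheta\in\cO}\{w_0\KL(\vartheta,\theta_0)+w_1\KL(\vartheta,\theta_*)\},
\qquad\text{so that}\quad E^*(\infty)=w_0\KL(\theta_*,\theta_0).
\]
The following bound is proved in Appendix \ref{pf:all}.

\begin{theorem}\label{thm:all}
Under Assumptions \ref{hyp:1}--\ref{hyp:2}, every proper rule satisfies $\overline e(\tau,r)\le E^*(r)$ for all $r\in(t_*,\infty]$.
\end{theorem}

\subsection{Detection based on residuals}

Define
\[
\cD(r)=\frac{(\mu_{1*}/a_*-\mu_1/a)^2}{2\sigma^2\{1/(w_0a^2)+1/(w_1a_*^2)\}},\qquad
\cS=\inf\{J_{\theta_0}(\omega):q(m)=\sigma^2/2\},
\]
and $E_Q(r)=\min\{\cD(r),\cS\}$. The constant $\cS$ does not depend on $\theta_*$, $t_*$ or $r$. The next theorem is proved in Appendix \ref{pf:Q}.

\begin{theorem}\label{thm:Q}
Under Assumptions \ref{hyp:1}--\ref{hyp:2}, $\overline e(\tau_{\hat Q},r)\le E_Q(r)$ for all $r\in(t_*,\infty]$. If $\gamma>0$, then $e(\tau_{\hat Q},r)=E_Q(r)$. Moreover, $\cS=\infty$ if and only if $\cV$ is shift invariant.
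\end{theorem}

\begin{remark}
The two terms describe two ways of missing a change. The sample means before and after the change may agree, at cost $\cD(r)$. Or the historical sample may have a distorted seasonal pattern for which $\hat a_N\approx0$, at cost $\cS$. In that case the residuals telescope, and $\hat Q$ does not react to the level of the process.
\end{remark}

\subsection{Detection using estimators}

Let
\[
E_\Gamma(r)=\inf\{w_0J_{\theta_0}(\omega)+w_1J_{\theta_*}(\omega'):\ \omega,\omega'\text{ regular},\ \Theta(\omega)=\Theta(\omega')\}.
\]
The next two theorems are proved in Appendices \ref{pf:G} and \ref{pf:iff}.

\begin{theorem}\label{thm:G}
Under Assumptions \ref{hyp:1}--\ref{hyp:2}, $\overline e(\tau_{\hat\Gamma},r)\le E_\Gamma(r)$ for all $r\in(t_*,\infty]$. If $K_*\Delta\to\infty$, in particular if $t_*>0$, then $e(\tau_{\hat\Gamma},r)=E_\Gamma(r)$. In all cases, $E_\Gamma(r)>0$ and
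\[
E_Q(r)\le E_\Gamma(r)\le E^*(r).
\]
\end{theorem}

Thus, when $K_*\Delta\to\infty$, the detector $\hat\Gamma$ is at least as good as $\hat Q$ on the exponential scale, for every change. We now decide when it is optimal.

\begin{theorem}\label{thm:iff}
Let Assumption \ref{hyp:1} hold.
\begin{enumerate}[(i)]
\item If $\cV$ is shift invariant, then $E_\Gamma(r)=E^*(r)$ for all $\theta_0$, $\theta_*$, $t_*$ and $r$.
\item For any $\cV$, the equality $E_\Gamma(\infty)=E^*(\infty)$ holds if and only if
\begin{equation}\label{crit}
\eta:=(a_*-a)\{(a+a_*)\mu_*-2a_*\mu\}^\top\varphi\quad\text{belongs to}\quad\cW:=\{a_*g-g':g\in\cV\}.
\end{equation}
If \eqref{crit} fails, then $E_\Gamma(r)<E^*(r)$ for all large finite $r$ as well. If $\cV$ is not shift invariant, then \eqref{crit} fails for Lebesgue-almost every $(\theta_0,\theta_*)$.
\item Suppose that $\cV$ contains a non-constant $f$ with $f'\perp\cV$. This holds if $p$ is even, and also if $p\ge2$ and all the $\varphi_j$ are even functions. Then
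\[
\inf_{\theta_0\ne\theta_*}E_\Gamma(\infty)/E^*(\infty)=0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:exc}
An excursion of size $T^{1/2}$ at the end of the historical period also moves $\hat\theta_N$. Such excursions produce the second branch of the rate functions of \cite{FP} and \cite{BR}. The conditions $\gamma>0$ and $K_*\Delta\to\infty$ are used only to remove their effect. The upper bounds on the exponents, and hence all the statements of suboptimality, hold without these conditions.
\end{remark}

\subsection{An optimal rule}

The loss of $\hat\Gamma$ comes from states that give the right estimator but the wrong information matrix. In the spirit of the specification test of \cite{White}, we therefore check this matrix too. Let $\tilde\tau=\min(\tau_{\hat\Gamma},\tau_\Sigma)$, where
\[
\tau_\Sigma=\inf\bigl\{K\ge1:\ \hat a_N\le0\ \text{ or }\ \|\bQ^\Delta_{N+K}/t_{N+K}-\Sigma(\hat\theta_N)\|>T^{-1/4}\bigr\}.
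\]
This rule uses none of $\theta_0$, $\theta_*$, $K_*$ and $r$. Its additional alarm can be triggered by an atypical historical sample as well as by the new data. The next theorem is proved in Appendix \ref{pf:opt}.

\begin{theorem}\label{thm:opt}
Under Assumptions \ref{hyp:1}--\ref{hyp:2}, $\dP_\theta(\tilde\tau\ne\tau_{\hat\Gamma})\to0$ for every $\theta\in\cO$. The rule $\tilde\tau$ is proper, and $e(\tilde\tau,r)=E^*(r)$ for all $r\in(t_*,\infty]$.
\end{theorem}

Hence Theorem \ref{thm:all} is sharp, and any asymptotic critical value for $\tau_{\hat\Gamma}$ is also one for $\tilde\tau$.

\section{Examples}\label{sec:ex}

Take $\varphi(t)=(1,\sqrt2\cos2\pi t)^\top$, as in the simulations of \cite{LNR}, and $r=\infty$. If $x$ and $y$ are the coefficients of $\sqrt2\cos2\pi t$ and $\sqrt2\sin2\pi t$ in $m$, then $q(m)=-2\pi xy$. The cheapest state with given $x$ and $y$ has the same remaining Fourier coefficients and the same $V$ as $\omega_{\theta_0}$. Therefore
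\begin{equation}\label{Scos}
\cS=\frac{a^2+4\pi^2}{2\sigma^2}\min_{xy=-\sigma^2/(4\pi)}
\Bigl\{\Bigl(x-\frac{a\mu_2}{a^2+4\pi^2}\Bigr)^2+\Bigl(y-\frac{2\pi\mu_2}{a^2+4\pi^2}\Bigr)^2\Bigr\}.
\end{equation}
For $\mu_2=0$, this is $\pi+a^2/(4\pi)$. In that case $\hat Q$ misses any fixed change, however large, with probability at least $\exp\{-T(\pi+a^2/(4\pi))+o(T)\}$.

For $\hat\Gamma$, take $\theta_0=a(0,\beta,1)^\top$ and $\theta_*=a_*(0,\beta,1)^\top$. Formula \eqref{ratio} below gives
\[
\frac{E_\Gamma(\infty)}{w_0}\le\frac{(a-a_*)^2}{4a_*}+\frac{2\pi^2\beta^2}{\sigma^2},\qquad
\frac{E^*(\infty)}{w_0}=\frac{(a-a_*)^2}{4a_*}+\frac{2\pi^2\beta^2}{\sigma^2}\,\frac{(a-a_*)^2}{a_*^2+4\pi^2}.
\]
The loss is thus large when the seasonal term is strong and the mean reversion drops sharply. When $K_*\Delta\to\infty$, it disappears if $\sqrt2\sin2\pi t$ is added to the regression, even though the coefficient of this function is zero before and after the change. This follows from Theorem \ref{thm:iff}(i), since $\KL(\theta_*,\theta_0)$ is the same in both bases.

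Table \ref{tab} covers the five changes simulated by \cite{LNR}. There, \eqref{Scos} and the triangle inequality give $\cS>1.7$, so that $E_Q(\infty)=\cD(\infty)$ for $t_*\le0.7$. For these moderate changes the loss of $\hat\Gamma$ is slight: by \eqref{gap} below, $E^*(\infty)-E_\Gamma(\infty)<0.002\,w_0$. The loss of $\hat Q$ is substantial in the three cases where $a$ changes.

\begin{table}[ht]
\caption{Exponents for $\theta_0=(1,2,1)^\top$, $\sigma=3$ and $t_*\le0.7$.}\label{tab}
\centering
\begin{tabular}{cccccc}
\hline
$\theta_*$ & $(2,4,2)$ & $(5,3,4)$ & $(3,3,1)$ & $(15,3,4)$ & $(5,3,1)$\\
\hline
$E_Q(\infty)/w_0$ & 0 & 0.003 & 0.222 & 0.420 & 0.889\\
$E^*(\infty)/w_0$ & 0.327 & 0.631 & 0.278 & 1.047 & 0.944\\
$E_\Gamma(\infty)=E^*(\infty)$ & no & no & yes & no & yes\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Under Assumptions \ref{hyp:1}--\ref{hyp:2}, the best exponent of the probability of a miss is $E^*(r)$, and a single rule attains it for all changes and horizons. For changes with $K_*\Delta\to\infty$, the detector $\hat\Gamma$ is such a rule exactly when the span of the basis is shift invariant. The suboptimality of $\hat Q$ and $\hat\Gamma$ cannot be removed by tuning $c$ or $\gamma$. We have not determined the exact exponent of $\hat\Gamma$ when $K_*\Delta$ stays bounded, nor that of $\hat Q$ when $\gamma=0$.

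\appendix
\section{Auxiliary results}

The letter $C$ denotes constants that do not depend on $T$. States carry the weak topology in $m$ and the usual topology in $s$. Each set of states $\{s\le C\}$ is then compact and metrizable, and $G$, $\rho$ and $q$ are continuous. For a periodic $C^1$ function $L$ and $b>0$, define the continuous function
\[
\lambda_{L,b}(\omega)=-\ip{L'}{m}+\tfrac12b\sigma^2-\tfrac12\|L\|_2^2+b\ip{L}{m}-\tfrac12b^2s ,
\]
and write $\lambda_\theta=\lambda_{\mu^\top\varphi,a}=\theta^\top\rho-\frac12\theta^\top G\theta$.

\begin{lemma}\label{lem:J}
\begin{enumerate}[(i)]
\item We have $\sigma^2J_\theta=\sup_{L,b}\lambda_{L,b}-\lambda_\theta$. The function $J_\theta$ is lower semicontinuous and has compact sublevel sets.
\item If $\omega$ is regular and $\Theta(\omega)=\vartheta\in\cO$, then
\begin{equation}\label{pyth}
J_\theta(\omega)=J_\vartheta(\omega)+(\vartheta-\theta)^\top G(\omega)(\vartheta-\theta)/(2\sigma^2).
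\end{equation}
\item We have $E_\Gamma(r)>0$. As $r\to\infty$, $E^*(r)$, $E_\Gamma(r)$ and $E_Q(r)$ increase to their values at $r=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi(\omega)=\frac12\|m'\|_2^2+\sigma^4/(8V)$ for regular states, and $\Phi=\infty$ otherwise. Since $\ip{m}{m'}=0$, expanding the squares gives $\sigma^2J_\theta=\Phi-\lambda_\theta$. This implies (ii). Next,
\[
\lambda_{L,b}(\omega)=-\ip{L'}{m}-\tfrac12\|L-bm\|_2^2+\tfrac12(b\sigma^2-b^2V).
\]
For regular $\omega$, we have $-\ip{L'}{m}=\ip{L-bm}{m'}$, so $\lambda_{L,b}\le\Phi$. For any $\omega$, let $m_k$ be the $k$th Fourier sum of $m$ and take $L=m_k'+bm_k$. Then
\[
\lambda_{L,b}(\omega)=\tfrac12\|m_k'\|_2^2-\tfrac12b^2\|m-m_k\|_2^2+\tfrac12(b\sigma^2-b^2V).
\]
Letting $k\to\infty$ and maximizing over $b$ shows that $\sup\lambda_{L,b}=\Phi$. Hence $J_\theta$ is lower semicontinuous. A bound on $J_\theta$ bounds both $V$ and $a\|m\|_2\le\|m'+am\|_2$, so it bounds $s$. This proves (i).

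The map $\Theta$ is continuous on regular states. By (i), the infimum defining $E_\Gamma(r)$ is therefore attained. It is positive because $\Theta(\omega_{\theta_0})\ne\Theta(\omega_{\theta_*})$. Clearly $E_\Gamma(r)$ is nondecreasing in $r$ and at most $E_\Gamma(\infty)<\infty$. As $r\to\infty$, the minimizers have a limit point $(\omega,\omega')$ with $J_{\theta_*}(\omega')=0$, $w_0J_{\theta_0}(\omega)\le\lim_rE_\Gamma(r)$ and $\Theta(\omega)=\Theta(\omega')$. Thus $E_\Gamma(\infty)\le\lim_rE_\Gamma(r)$. The same argument, applied to nearly minimizing pairs $(\omega_\vartheta,\omega_\vartheta)$, treats $E^*$. The claim for $E_Q$ is immediate from the formula for $\cD$.
\end{proof}

\subsection{Tools for bounding the probability of a miss from below}

To a regular state $\omega$ we associate the drift $m'(t)-b\{x-m(t)\}$, where $b=\sigma^2/(2V)$. For $\omega_\theta$, this is the drift in \eqref{sde}. Fix regular states $\omega_j=(m_j,s_j)$, $j=1,2,3$. Let $\omega(t)$ be equal to $\omega_1$ on $[0,T]$, to $\omega_2$ on $(T,\nu]$ and to $\omega_3$ on $(\nu,\infty)$. Let $\tilde\dP$ be the law of the diffusion started at $X_0$ with the drift of $\omega(t)$ and diffusion coefficient $\sigma$. In the next three lemmas, $B$ is its driving Brownian motion. Set
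\[
W_n=T^{-1/2}\Bigl(\bQ^\Delta_n-\int_0^{t_n}G(\omega(t))\,dt,\ \ \bR^\Delta_n-\int_0^{t_n}\rho(\omega(t))\,dt\Bigr),
\]
\[
D_T=\|W_N\|+\sup_{K\ge1}\frac{\|W_{N+K}-W_N\|}{\psi(K/N)}.
\]

\begin{lemma}\label{lem:ball}
Under $\tilde\dP$, $D_T$ is bounded in probability, and $\liminf_T\tilde\dP(D_T<\epsilon)>0$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
Consider one of the three regimes, with state $(m,s)$ and starting time $t^0$. On it, $U=X-m$ solves $dU=-bU\,dt+\sigma\,dB$, and $U_{t^0}$ is Gaussian with bounded mean and variance. Hence
\begin{equation}\label{OU}
|\dE U_t|+|\dE U_t^2-V|\le Ce^{-b(t-t^0)},\qquad |\mathrm{Cov}(U_t,U_{t'})|\le Ce^{-b|t-t'|}.
\end{equation}
Let $\underline t$ be the last grid point not exceeding $t$. Over an interval $I$ of length $l$ between two grid points of the regime, the increments of $\bQ^\Delta$ and $\bR^\Delta$ are
\[
\int_Iz_{\underline t}z_{\underline t}^\top\,dt\qquad\text{and}\qquad
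\int_Iz_{\underline t}\{m'(t)-bU_t\}\,dt+\sigma\int_Iz_{\underline t}\,dB_t .
\]
The stochastic integral has mean zero and variance at most $Cl$. Let $F_t$ be an entry of one of the other two integrands, and put $\chi=1+|m'|$. Then $F_t$ is a polynomial of degree at most two in $(U_{\underline t},U_t)$, with coefficients bounded by $C\chi(t)$. By \eqref{OU}, Wick's formula and the $\frac12$-H\"older continuity of $m$ and $\varphi$,
\[
|\mathrm{Cov}(F_t,F_{t'})|\le C\chi(t)\chi(t')e^{-b|t-t'|},\qquad
|\dE F_t-g(t)|\le C\chi(t)\{\Delta^{1/2}+e^{-b(t-t^0)}\}.
\]
Here $g$ is $\varphi_i\varphi_j$, $-\varphi_jm$, $m^2+V$, $\varphi_jm'$ or $-mm'+\sigma^2/2$, so that $\bar g$ is the corresponding entry of $G$ or $\rho$. Since $\chi$ is periodic and square integrable, each entry of the increments has variance at most $Cl$, and its mean differs from $l\bar g$ by at most $C\{\min(1,l^{1/2})+l\Delta^{1/2}\}$.

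Any interval meets at most three regimes, and $\psi(x)\ge\max(x,x^\gamma)$. Replacing $W_n$ by $W_n^\circ=W_n-\dE W_n$ therefore changes $D_T$ by at most $C\{T^{\gamma-1/2}+(T\Delta)^{1/2}\}=o(1)$. The $L^4$ and $L^2$ norms of quadratic polynomials in Gaussian variables are equivalent, so
\begin{equation}\label{mom}
\dE\|W^\circ_{n'}-W^\circ_n\|^4\le C\{(n'-n)/N\}^2 .
\end{equation}
Thus the linear interpolations of $x\mapsto W^\circ_{Nx}$ are tight in $C[0,\infty)$. Let $W$ be a subsequential limit. It is centred, by uniform integrability.

Restarting the diffusion from $0$ at a time $t_n$ changes $X_t$ by $X_{t_n}\exp(-\int_{t_n}^tb)$. This changes the later increments of $\bQ^\Delta$ and $\bR^\Delta$ by $O(1)$ in $L^1$, and makes them independent of the path up to $t_n$. Hence $W$ has independent increments. Being continuous, it is Gaussian \citep[Theorem 13.4]{Kallenberg}.

By \eqref{mom} and the maximal inequality of \citet[Theorem 10.2]{Billingsley},
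\[
\tilde\dP\Bigl(\max_{K\le Nx}\|W^\circ_{N+K}-W^\circ_N\|\ge y\Bigr)\le Cx^2/y^4,
\]
and the analogous bound holds for $W$. Since $\gamma<1/2$, we have $\sum_{j\in\mathbb Z}2^{2j}/\psi(2^{j-1})^4<\infty$. So the part of the supremum in $D_T$ with $K/N\notin[1/A,A]$ is small in probability when $A$ is large, uniformly in large $T$. Along the subsequence, $D_T$ therefore converges in law to
\[
\|W(1)\|+\sup_{x>0}\|W(1+x)-W(1)\|/\psi(x),
\]
and the ratio here tends to zero almost surely at $0$ and at $\infty$. This limit is the norm of a centred Gaussian element of a separable Banach space. Such an element belongs to every ball around the origin with positive probability \citep[Section 3.6]{Bogachev}. Every sequence $T\to\infty$ has a subsequence of this kind, which proves both claims.
\end{proof}

\begin{lemma}\label{lem:quiet}
Let $\vartheta=\Theta(\omega_1)$.
\begin{enumerate}[(i)]
\item If $\Theta(\omega_2)=\Theta(\omega_3)=\vartheta$, then $\liminf_T\tilde\dP(\tau_{\hat\Gamma}=\infty)>0$.
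\item If $\vartheta_{p+1}\bar m_2=\vartheta_{p+1}\bar m_3=\vartheta_1$, then $\liminf_T\tilde\dP(\tau_{\hat Q}=\infty)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on $\{D_T<\epsilon\}$, with $\epsilon\le1$ and $T$ large. The constants below do not depend on $\epsilon$. Write $n=N+K$ and $x=K/N$. For $n\ge N$, the matrix $\bQ^\Delta_n/t_n$ is within $CT^{-1/2}$ of a convex combination of the $G(\omega_j)$, so it is bounded and has a bounded inverse. Also $\|\bQ^\Delta_n-\bQ^\Delta_N\|\le CT\psi(x)$. Put $S_n=\bR^\Delta_n-\bQ^\Delta_n\vartheta$. Since $\rho(\omega_1)=G(\omega_1)\vartheta$, we get $\|S_N\|\le C\epsilon T^{1/2}$, and so $\|\hat\theta_N-\vartheta\|\le C\epsilon T^{-1/2}$. By the normal equations,
\begin{equation}\label{score}
\bQ^\Delta_n(\hat\theta_n-\hat\theta_N)=\bR^\Delta_n-\bQ^\Delta_n\hat\theta_N
=(S_n-S_N)-(\bQ^\Delta_n-\bQ^\Delta_N)(\hat\theta_N-\vartheta),
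\end{equation}
and the first coordinate of this vector is $\Delta^{1/2}\hat Q(N,K)$.

In case (i), $\rho(\omega_j)=G(\omega_j)\vartheta$ for all $j$, so $\|S_n-S_N\|\le C\epsilon T^{1/2}\psi(x)$. The same bound then holds for \eqref{score}. Since $t_n=T(1+x)$, it follows that $\|\hat\Gamma(N,K)\|\le C\epsilon\,\ell_\gamma(x)$ for all $K$. In case (ii), the first coordinate of $\rho(\omega_j)-G(\omega_j)\vartheta$ is $\vartheta_{p+1}\bar m_j-\vartheta_1=0$. The bound then holds for the first coordinate of \eqref{score}, which gives $|\hat Q(N,K)|\le C\epsilon N^{1/2}\psi(x)$. Choose $\epsilon$ with $C\epsilon<c$ and apply Lemma \ref{lem:ball}.
\end{proof}

\begin{lemma}\label{lem:low}
Let $r\in(t_*,\infty]$, and assume that $\omega_3=\omega_{\theta_*}$ if $r=\infty$. If a rule satisfies $\liminf_T\tilde\dP(\tau=\infty)>0$, then
\[
\overline e(\tau,r)\le I:=J_{\theta_0}(\omega_1)+t_*J_{\theta_0}(\omega_2)+w_1J_{\theta_*}(\omega_3).
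\]
\end{lemma}

\begin{proof}
The laws $\tilde\dP$ and $\dP_{H_1}$ are equivalent on bounded time intervals \citep[Theorem 7.7]{LS}. Let $\Lambda=\log(d\tilde\dP/d\dP_{H_1})$, taken on $[0,(1+r)T]$ if $r<\infty$ and on $[0,\nu]$ if $r=\infty$. In the second case the drifts agree after $\nu$, so $e^\Lambda$ is the density for the whole path. Under $\tilde\dP$,
\[
\Lambda=\frac1\sigma\int d_t\,dB_t+\frac1{2\sigma^2}\int d_t^2\,dt,
\]
where $d_t$ is the difference of the drifts. On a regime of length $l$ with state $\omega$ and true parameter $\theta=(\mu^\top,a)^\top$, we have $d=(m'+am-\mu^\top\varphi)+(a-b)U$. By \eqref{OU}, the integral of $d_t^2$ over the regime is
\[
l\{\|m'+am-\mu^\top\varphi\|_2^2+(a-b)^2V\}+O_{\rm P}(T^{1/2})=2\sigma^2lJ_\theta(\omega)+O_{\rm P}(T^{1/2}).
\]
The stochastic integral is $O_{\rm P}(T^{1/2})$. Hence $\Lambda/T\to I$ in $\tilde\dP$-probability. The lemma follows from
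\[
\dP_{H_1}(\tau>Nr)\ge e^{-T(I+\epsilon)}\,\tilde\dP\{\tau>Nr,\ \Lambda\le T(I+\epsilon)\}.\qedhere
\]
\end{proof}

\subsection{Tools for bounding the probability of a miss from above}

Here we work under $\dP_{H_1}$, with $r<\infty$ and $H=(1+r)T$. Let $\bQ_t=\int_0^tzz^\top$ and $\bR_t=\int_0^tz\,dX$. By It\^o's formula,
\begin{equation}\label{ito}
\bR_t=\begin{bmatrix}\varphi(t)X_t-\varphi(0)X_0-\int_0^t\varphi'X\\[2pt] \frac12(\sigma^2t-X_t^2+X_0^2)\end{bmatrix}.
\end{equation}
On the events $\Omega_T$ of the next lemma, $O(\cdot)$ and $o(\cdot)$ stand for non-random bounds, uniform in the path and in the time.

\begin{lemma}\label{lem:good}
For every $M>0$, there are events $\Omega_T$, with $\dP_{H_1}(\Omega_T^c)\le e^{-MT}$ for large $T$, on which the following hold.
\begin{enumerate}[(a)]
\item $\sum_{0\le k\le H+1}\sup_{k\le t\le k+1}X_t^2\le CT$.
\item For $t\le H$ and $n=\lfloor t/\Delta\rfloor$, we have $X_t-X_{t_n}=o(1)$, $\bQ^\Delta_n-\bQ_t=o(T)$ and $\bR^\Delta_n-\bR_t=o(T)$.
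\item The smallest eigenvalue of $\bQ^\Delta_N$ is at least $T/C$, and $\|\hat\theta_N\|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We discard four events, each of probability $o(e^{-MT})$.

Let $\beta_k=\sup_{k\le t\le k+1}|B_t-B_k|$. Solving the linear equation on $[k,k+1]$ and integrating by parts gives
\[
|X_{k+1}|\le e^{-\min(a,a_*)}|X_k|+C(1+\beta_k),\qquad \sup_{k\le t\le k+1}|X_t|\le|X_k|+C(1+\beta_k).
\]
So the sum in (a) is at most $C\sum_{k\le H+1}(1+\beta_k^2)$. The $\beta_k^2$ are i.i.d.\ with a finite exponential moment, and (a) follows from Chernoff's bound.

By the reflection principle, outside an event of probability $CNe^{-(M+1)T}$, the oscillation of $B$ on each grid interval meeting $[0,H]$ is at most $C(T\Delta)^{1/2}$. By (a), the drift contributes at most $CT^{1/2}\Delta$ to the oscillation of $X$. This gives the first claim in (b). Together with (a), it gives the second, and summation by parts gives the third for the first $p$ coordinates. The last coordinate of $\bR^\Delta_n$ is $\frac12\{\sum_{i\le n}(X_{t_i}-X_{t_{i-1}})^2-X_{t_n}^2+X_0^2\}$. By Bernstein's inequality, outside an event of probability $CN\exp(-NT^{-1/2}/C)$, we have $|\sum_{i\le n}(B_{t_i}-B_{t_{i-1}})^2-t_n|\le T^{3/4}$ whenever $t_n\le H$. The squared increments of the integrated drift add up to at most $CT\Delta$. Hence $\sum_{i\le n}(X_{t_i}-X_{t_{i-1}})^2=\sigma^2t_n+o(T)$, and comparison with \eqref{ito} completes the proof of (b).

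For $0\le k<\lfloor T/2\rfloor$, let $\zeta_k=\int_{2k+1}^{2k+2}X-\int_{2k}^{2k+1}X$. Given the path up to time $2k$, this variable is Gaussian with a fixed variance $v>0$. So the conditional expectation of $e^{-A\zeta_k^2}$ is at most $(1+2Av)^{-1/2}$, and
\[
\dP_{H_1}\Bigl(\sum_k\zeta_k^2\le T/A\Bigr)\le e^T(1+2Av)^{-\lfloor T/2\rfloor/2},
\]
which is $o(e^{-MT})$ for a large constant $A$. For every $g\in\cV$, periodicity gives $\zeta_k^2\le2\int_{2k}^{2k+2}(X-g)^2$. Outside the last event, therefore,
\[
\det\bigl(\bQ_{\lfloor T\rfloor}/\lfloor T\rfloor\bigr)=\min_{g\in\cV}\frac1{\lfloor T\rfloor}\int_0^{\lfloor T\rfloor}(X-g)^2\ge\frac1{2A}.
\]
This matrix has bounded entries, so its smallest eigenvalue is bounded below. As $\bQ_T\ge\bQ_{\lfloor T\rfloor}$ and $\bR_T=O(T)$, (c) follows from (b).
\end{proof}

For integers $u<v$, define the \emph{empirical state}
\[
\omega_{u,v}=\Bigl(\frac1{v-u}\sum_{k=u}^{v-1}X_{k+\cdot}\,,\ \frac1{v-u}\int_u^vX_t^2\,dt\Bigr).
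\]
An integer $u$, chosen for each $T$ and each path, is called \emph{calm} if $X_u^2=o(T)$. The integer $0$ is calm. By (a), any subinterval of $[0,H]$ whose non-random length tends to infinity contains a calm integer. If $u<v\le H$ are calm, then It\^o's formula gives
\begin{gather}
\bQ_v-\bQ_u=(v-u)G(\omega_{u,v}),\qquad \bR_v-\bR_u=(v-u)\rho(\omega_{u,v})+o(T),\label{emp}\\
\int_u^v(L-bX)\,dX-\frac12\int_u^v(L-bX)^2\,dt=(v-u)\lambda_{L,b}(\omega_{u,v})+o(T).\label{lik}
\end{gather}
The next lemma is a version of the standard covering argument for large deviation upper bounds \citep[Section 4.5]{DZ}.

\begin{lemma}\label{lem:up}
Let $A_T\subset\Omega_T$ be events and let $y_0,y_1>0$. Suppose that to each path in $A_T$ are attached calm integers $u_0\le\nu\le u_1<u_2\le H$ with $u_0=y_0T+o(T)$ and $u_2-u_1=y_1T+o(T)$. Let $\mathcal F$ be the set of all limits of $(\omega_{0,u_0},\omega_{u_1,u_2})$ along sequences of such paths with $T\to\infty$. Then
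\[
\liminf_{T\to\infty}\Bigl\{-\frac1T\log\dP_{H_1}(A_T)\Bigr\}\ge
\inf_{(\omega,\omega')\in\mathcal F}\{y_0J_{\theta_0}(\omega)+y_1J_{\theta_*}(\omega')\}.
\]
The same statement holds with the interval $[u_1,u_2]$ and the term in $y_1$ omitted.
\end{lemma}

\begin{proof}
By (a), the pairs lie in a fixed compact metrizable set, so $\mathcal F$ is compact. Let $I$ be a real number smaller than the infimum. By Lemma \ref{lem:J}(i), each point of $\mathcal F$ lies in an open set $\{F>I\}$, where $F$ has the form
\[
F(\omega,\omega')=\sigma^{-2}\{y_0(\lambda_{L_0,b_0}-\lambda_{\theta_0})(\omega)+y_1(\lambda_{L_1,b_1}-\lambda_{\theta_*})(\omega')\}.
\]
Finitely many of these sets cover $\mathcal F$. For large $T$, they cover all the pairs attached to $A_T$, since otherwise there would be a limit outside $\mathcal F$.

Fix one such $F$ and a non-random triple $(u_0,u_1,u_2)$. Let $e^\Lambda$ be the Girsanov density that replaces the drift by $L_0-b_0x$ on $[0,u_0]$ and by $L_1-b_1x$ on $[u_1,u_2]$. Then $\dE_{H_1}e^\Lambda\le1$. On the paths of $A_T$ with this triple and with $F>I$, \eqref{lik} gives $\Lambda\ge TI-o(T)$. By Markov's inequality, these paths lie in an event of probability at most $e^{-TI+o(T)}$. There are $O(T^3)$ triples, and the result follows. The proof for one interval is the same.
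\end{proof}

\section{Proofs of the main results}

To bound an exponent from below, it suffices to treat $r<\infty$. Indeed, $\{\tau=\infty\}\subset\{\tau>Nr\}$, and Lemma \ref{lem:J}(iii) applies. Since $M$ is arbitrary, we may also intersect $\{\tau>Nr\}$ with $\Omega_T$.

\subsection{Proof of Theorem \ref{thm:all}}\label{pf:all}

Take $\omega_1=\omega_2=\omega_3=\omega_\vartheta$, where $\vartheta\in\cO$ is arbitrary if $r<\infty$ and $\vartheta=\theta_*$ if $r=\infty$. Then $\tilde\dP=\dP_\vartheta$, so Lemma \ref{lem:low} applies to every proper rule. It gives $\overline e(\tau,r)\le w_0\KL(\vartheta,\theta_0)+w_1\KL(\vartheta,\theta_*)$. \qed

\subsection{Proof of Theorem \ref{thm:Q}}\label{pf:Q}

For every state and every $\theta=(\mu^\top,a)^\top\in\cO$, Jensen's inequality gives
\begin{equation}\label{mean}
J_\theta(\omega)\ge(a\bar m-\mu_1)^2/(2\sigma^2),
\end{equation}
with equality if $m-h_\theta$ is constant and $V=\sigma^2/(2a)$. Also,
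\begin{equation}\label{Dmin}
\cD(r)=\min_{x\in\dR}\{w_0(ax-\mu_1)^2+w_1(a_*x-\mu_{1*})^2\}/(2\sigma^2).
\end{equation}

First, let $x$ be the minimizer in \eqref{Dmin}. Take $\omega_1=\omega_2$ and $\omega_3$ with $\bar m_j=x$, giving equality in \eqref{mean} for $\theta_0$ and $\theta_*$ respectively. By \eqref{ahat}, Lemma \ref{lem:quiet}(ii) applies, and Lemma \ref{lem:low} gives $\overline e(\tau_{\hat Q},r)\le\cD(r)$. Next, take any regular $\omega_1$ with $q(m_1)=\sigma^2/2$, and let $\omega_2=\omega_{\theta_0}$ and $\omega_3=\omega_{\theta_*}$. Now \eqref{ahat} gives $\vartheta_{p+1}=\vartheta_1=0$, so the same lemmas yield $\overline e(\tau_{\hat Q},r)\le J_{\theta_0}(\omega_1)$. Hence $\overline e(\tau_{\hat Q},r)\le E_Q(r)$.

For the converse, let $\gamma>0$ and work on $\{\tau_{\hat Q}>Nr\}\cap\Omega_T$. The first coordinate of \eqref{score} is $O(T^{1/2})$ for $T\le t_n\le H$. By Lemma \ref{lem:good}, there is a non-random $\epsilon_T\to0$, $\epsilon_T>0$, such that
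\begin{equation}\label{level}
\Bigl|\hat\mu_{N,1}\,t-\hat a_N\int_0^tX\Bigr|\le\epsilon_T^2\,T,\qquad T-T^{1/2}\le t\le H.
\end{equation}
The range $t<T$ is included because, by (a), the integral of $|X|$ over an interval of length $T^{1/2}$ is $O(T^{3/4})$. We split the event in two.

Suppose that $|\hat a_N|\ge\epsilon_T$. Choose calm integers $u_0\in[\nu-T^{1/2},\nu]$, $u_1\in[\nu,\nu+T^{1/2}]$ and $u_2\in[H-T^{1/2},H]$. By \eqref{level}, the averages of $X$ over $[0,u_0]$ and $[u_1,u_2]$ are both $\hat\mu_{N,1}/\hat a_N+O(\epsilon_T)$. So the two states in any limit pair have the same $\bar m$. By Lemma \ref{lem:up}, \eqref{mean} and \eqref{Dmin}, this part has probability at most $\exp\{-T\cD(r)+o(T)\}$.

Suppose that $|\hat a_N|<\epsilon_T$, and let $d_T=\min(\epsilon_T^{-1/2},T^{1/4})$. For $T\le t\le T+d_T$, the definition of $\hat Q$ and the absence of an alarm give
\[
|X_t-X_T|\le C\{T^{1/2}(d_T/T)^\gamma+d_T+\epsilon_Td_TT^{1/2}\}=o(T^{1/2}),
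\]
because $\gamma>0$. This interval contains a calm integer, so $X_T^2=o(T)$. Choose a calm $u_0\in[T-T^{1/2},T]$ and let $m$ be the first component of $\omega_{0,u_0}$. For $g=\varphi_j$ and $g=\varphi_j'$, we have $T^{-1}\int_0^TgX=\ip{g}{m}+o(1)$. By \eqref{ito} and $\hat a_N=o(1)$, the equations $\bQ_T\hat\theta_N=\bR_T+o(T)$ become
\[
\hat\mu_N=-\ip{\varphi'}{m}+o(1),\qquad -\ip{\varphi}{m}^\top\hat\mu_N=\sigma^2/2+o(1).
\]
Thus $q(m)=\sigma^2/2+o(1)$. By Lemma \ref{lem:up} with one interval and $y_0=1$, this part has exponent at least $\cS$. This proves $e(\tau_{\hat Q},r)=E_Q(r)$.

Finally, $q(m)=\ip{m}{(\Pi m)'}$. If $\cV$ is shift invariant, then $(\Pi m)'\in\cV$, so $q(m)=\ip{\Pi m}{(\Pi m)'}=0$ and $\cS=\infty$. Otherwise, choose $g\in\cV$ with $g'\notin\cV$, and a trigonometric polynomial $k$ with $\ip{k}{g'-\Pi g'}=\sigma^2/2$. Then $m=g+k-\Pi k$ belongs to $H^1$ and satisfies $q(m)=\sigma^2/2$. Hence $\cS<\infty$. \qed

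\subsection{Proof of Theorem \ref{thm:G}}\label{pf:G}

Let $(\omega,\omega')$ be a pair of finite cost in the definition of $E_\Gamma(r)$. Applying Lemmas \ref{lem:quiet}(i) and \ref{lem:low} with $\omega_1=\omega_2=\omega$ and $\omega_3=\omega'$, and taking the infimum, gives $\overline e(\tau_{\hat\Gamma},r)\le E_\Gamma(r)$.

For the converse, work on $\{\tau_{\hat\Gamma}>Nr\}\cap\Omega_T$. By Lemma \ref{lem:good}(c), $\hat\theta_n-\hat\theta_N=O(T^{-1/2})$ for $T\le t_n\le H$. By \eqref{score} and Lemma \ref{lem:good}(b),
\begin{equation}\label{flat}
\bR_t=\bQ_t\hat\theta_N+o(T),\qquad T\le t\le H.
\end{equation}
Assume that $K_*\Delta\to\infty$, and let $d_T=\min(K_*\Delta,T^{1/2})$. Choose calm integers $u_0\in[\nu-d_T,\nu]$, $u_1\in[\nu,\nu+d_T]$ and $u_2\in[H-d_T,H]$. All three lie in $[T,H]$. By \eqref{emp} and \eqref{flat}, both $\omega_{0,u_0}$ and $\omega_{u_1,u_2}$ satisfy $\rho=G\hat\theta_N+o(1)$. Since $\hat\theta_N$ is bounded, every limit pair $(\omega,\omega')$ satisfies $\rho(\omega)=G(\omega)\vartheta$ and $\rho(\omega')=G(\omega')\vartheta$ for a common $\vartheta$. If the pair has finite cost, both states are regular and $\Theta(\omega)=\Theta(\omega')$. Lemma \ref{lem:up}, with $y_j=w_j$, now gives $e(\tau_{\hat\Gamma},r)=E_\Gamma(r)$.

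Positivity is part of Lemma \ref{lem:J}. The pairs $(\omega_\vartheta,\omega_\vartheta)$ show that $E_\Gamma(r)\le E^*(r)$. To compare with $E_Q(r)$, let $\Theta(\omega)=\Theta(\omega')=\vartheta$ and use \eqref{ahat}. If $\vartheta_{p+1}=0$, then $q(m)=\sigma^2/2$ and the cost is at least $w_0\cS\ge\cS$. Otherwise the two states have the same $\bar m$, and the cost is at least $\cD(r)$ by \eqref{mean} and \eqref{Dmin}. \qed

\subsection{Proof of Theorem \ref{thm:iff}}\label{pf:iff}

For $\vartheta\in\cO$, write $b=\vartheta_{p+1}$ and $L=\sum_{j\le p}\vartheta_j\varphi_j$. The equation $\Theta(\omega)=\vartheta$ is equivalent to
\begin{equation}\label{fibre}
\ip{bg-g'}{m}=\ip{g}{L}\quad\text{for all }g\in\cV,\qquad bs=\ip{L}{m}+\sigma^2/2 .
\end{equation}
The map $g\mapsto bg-g'$ is injective on periodic functions, since $\ip{bg-g'}{g}=b\|g\|_2^2$.

(i) Let $\cV$ be shift invariant, $\omega$ regular and $\vartheta=\Theta(\omega)$. Since $q\equiv0$, \eqref{ahat} gives $\vartheta\in\cO$. The map $g\mapsto bg-g'$ is a bijection of $\cV$, so \eqref{fibre} determines $\Pi m$ and then $s$. As $\omega_\vartheta$ also solves \eqref{fibre}, we get $G(\omega)=\Sigma(\vartheta)$. By \eqref{pyth}, $J_\theta(\omega)\ge\KL(\vartheta,\theta)$ for every $\theta\in\cO$. Hence $E_\Gamma(r)\ge E^*(r)$.

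(ii) We have $E_\Gamma(\infty)=w_0\inf\{J_{\theta_0}(\omega):\Theta(\omega)=\theta_*\}$. Write $\omega_{\theta_*}=(h_*,s_*)$ and $L_*=\mu_*^\top\varphi$. By \eqref{fibre}, the competing states are the regular states of the form
\[
\omega^k=\bigl(h_*+k,\ s_*+\ip{L_*}{k}/a_*\bigr),\qquad k\in H^1,\quad k\perp\cW .
\]
For such a state,
\[
(\theta_*-\theta_0)^\top\{G(\omega^k)-\Sigma(\theta_*)\}(\theta_*-\theta_0)
=-2(a_*-a)\ip{(\mu_*-\mu)^\top\varphi}{k}+\frac{(a_*-a)^2}{a_*}\ip{L_*}{k},
\]
and the right-hand side equals $-\ip{\eta}{k}/a_*$. So \eqref{pyth} gives
\begin{equation}\label{lin}
J_{\theta_0}(\omega^k)=\KL(\theta_*,\theta_0)+J_{\theta_*}(\omega^k)-\frac{\ip{\eta}{k}}{2\sigma^2a_*}.
\end{equation}
If $\eta\in\cW$, the last term vanishes and the infimum is $\KL(\theta_*,\theta_0)$. Suppose that $\eta\notin\cW$. Trigonometric polynomials are dense and $\cW$ has finite dimension, so there is a trigonometric polynomial $k\perp\cW$ with $\ip{\eta}{k}>0$. For small $\epsilon>0$, the state $\omega^{\epsilon k}$ is regular and $J_{\theta_*}(\omega^{\epsilon k})=O(\epsilon^2)$. Thus \eqref{lin} gives $E_\Gamma(\infty)<E^*(\infty)$. By Lemma \ref{lem:J}(iii), the inequality persists for large finite $r$.

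If $\cV$ is not shift invariant, then $\cW\ne\cV$. Both spaces have dimension $p$, so $\cV\cap\cW$ is a proper subspace of $\cV$. For fixed $\theta_*$ and $a\ne a_*$, \eqref{crit} therefore confines $\mu$ to a proper affine subspace. By Fubini's theorem, \eqref{crit} holds only on a null set.

We also record the bound used in Section \ref{sec:ex}. Since $1\in\cW$, every competing $k$ has mean zero, so $J_{\theta_*}(\omega^k)\ge(a_*^2+4\pi^2)\|k\|_2^2/(2\sigma^2)$. Inserting this in \eqref{lin} yields
\begin{equation}\label{gap}
E^*(\infty)-E_\Gamma(\infty)\le\frac{w_0\,\|\eta-\bar\eta\|_2^2}{8\sigma^2a_*^2(a_*^2+4\pi^2)}.
\end{equation}

(iii) The matrix $(\ip{\varphi_i}{\varphi_j'})_{2\le i,j\le p}$ is antisymmetric, so it is singular when $p$ is even. It vanishes when all the $\varphi_j$ are even functions. In both cases, a vector in its kernel gives a suitable $f$.

Given $f$ and $a\ne a_*$, choose $\mu$ and $\mu_*$ with $\mu^\top\varphi=af$ and $\mu_*^\top\varphi=a_*f$. Since $f'\perp\cV$, the state $\omega=(f,\|f\|_2^2+\sigma^2/(2a_*))$ solves \eqref{fibre} for $\vartheta=\theta_*$. Evaluating $J_{\theta_0}$ at $\omega$ and at $\omega_{\theta_*}$ gives
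\begin{equation}\label{ratio}
\frac{E_\Gamma(\infty)}{w_0}\le\frac{(a-a_*)^2}{4a_*}+\frac{\|f'\|_2^2}{2\sigma^2},\qquad
\frac{E^*(\infty)}{w_0}=\frac{(a-a_*)^2}{4a_*}+\frac{(a-a_*)^2\|f-h_*\|_2^2}{2\sigma^2}.
\end{equation}
Here $h_*$ solves $h_*'=a_*(f-h_*)$. It is linear in $f$, it does not depend on $a$, and it differs from $f$ because $f$ is not constant. Replace $f$ by $\beta f$ and let $\beta\to\infty$. The ratio of the two right-hand sides tends to $\|f'\|_2^2/\{(a-a_*)^2\|f-h_*\|_2^2\}$, which tends to zero as $a\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:opt}}\label{pf:opt}

Apply Lemma \ref{lem:ball} with $\omega_1=\omega_2=\omega_3=\omega_\theta$. Under $\dP_\theta$, it gives
\[
\sup_{n\ge N}\|\bQ^\Delta_n/t_n-\Sigma(\theta)\|=O_{\rm P}(T^{-1/2}),\qquad \hat\theta_N-\theta=O_{\rm P}(T^{-1/2}).
\]
The map $\Sigma$ is locally Lipschitz on $\cO$, so $\dP_\theta(\tau_\Sigma<\infty)\to0$. Together with Lemma \ref{lem:quiet}(i), this shows that $\tilde\tau$ is proper. Hence $\overline e(\tilde\tau,r)\le E^*(r)$ by Theorem \ref{thm:all}.

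For the converse, work on $\{\tilde\tau>Nr\}\cap\Omega_T$. There \eqref{flat} holds, for any $K_*$. Also $\hat\theta_N\in\cO$, and $\Sigma(\hat\theta_N)$ is bounded because it is close to $\bQ^\Delta_{N+1}/t_{N+1}$. Since $\bQ^\Delta_{N+1}-\bQ^\Delta_N=O(T\Delta)$, the absence of an alarm gives
\begin{equation}\label{gram}
\bQ_t=t\,\Sigma(\hat\theta_N)+o(T),\qquad T\le t\le H.
\end{equation}
Put $\mathcal L_{t,t'}(\theta)=\theta^\top(\bR_{t'}-\bR_t)-\frac12\theta^\top(\bQ_{t'}-\bQ_t)\theta$. The log-likelihood ratio of $\dP_\vartheta$ to $\dP_{H_1}$ on $[0,H]$ is
\[
\Lambda(\vartheta)=\sigma^{-2}\{\mathcal L_{0,\nu}(\vartheta)-\mathcal L_{0,\nu}(\theta_0)+\mathcal L_{\nu,H}(\vartheta)-\mathcal L_{\nu,H}(\theta_*)\}.
\]
By \eqref{flat} and \eqref{gram},
\[
\Lambda(\hat\theta_N)=T\{w_0\KL(\hat\theta_N,\theta_0)+w_1\KL(\hat\theta_N,\theta_*)\}+o(T)\ge TE^*(r)-o(T).
\]
On $\Omega_T$, the function $\Lambda$ is $CT$-Lipschitz on the bounded subset of $\cO$ in which $\hat\theta_N$ lies. Fix a non-random $T^{-1}$-net of this subset with $O(T^{p+1})$ points. At some point $\vartheta$ of the net, $\Lambda(\vartheta)\ge TE^*(r)-o(T)$. Since $\dE_{H_1}e^{\Lambda(\vartheta)}\le1$ for each fixed $\vartheta$, Markov's inequality and a union bound give
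\[
\dP_{H_1}(\{\tilde\tau>Nr\}\cap\Omega_T)\le\exp\{-TE^*(r)+o(T)\}.
\]
Therefore $e(\tilde\tau,r)=E^*(r)$. \qed

\end{document}
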